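\documentclass{scrartcl}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,esint}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\HJ}{\mathrm{HJ}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\lbm}{\mathscr{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
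\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Convergence rate of entropic optimal transport under a lower Ricci bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the small-noise behaviour of the entropic transport cost $v_\eps$ for the squared distance on a compact $\mathrm{RCD}(K,N)$ space, for all marginals of finite entropy. First, $(v_\eps-v_0)/\eps$ equals the average of $\log(1/\mm(B_{\sqrt\eps}(x)))$, up to an error bounded in terms of $K$, $N$, the diameter and the two entropies. The estimate is uniform over Riemannian manifolds with these bounds, including collapsing sequences. Second, on each such space, $v_\eps=v_0+\frac n2\eps\log\frac1{2\pi\eps}-\eps\,\Ent(\mu^-|\vol_\sg)+o(\eps)$, where $n$ is the essential dimension and $\sg$ is a measurable Riemannian metric determined by the optimal plan. The entropic plans have Gaussian fluctuations with covariance $\eps\sg^{-1}$. No semiconcavity or twist condition is assumed: we prove that the cost has a non-degenerate second-order expansion along the optimal plan.
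\end{abstract}

\tableofcontents

\section*{Notations}
\begin{tabular}{@{}lp{0.76\textwidth}@{}}
$B_r(x)$, $V_r(x)$ & open ball of $(X,\sd)$ and its measure $\mm(B_r(x))$;\\
$c$ & the cost $\frac12\sd^2$;\\
$\Pi(\mu,\nu)$ & couplings of $\mu$ and $\nu$;\\
$\Ent(\mu|\nu)$ & $\int\log\frac{\mathrm d\mu}{\mathrm d\nu}\dd\mu$ if $\mu\ll\nu$, and $+\infty$ otherwise;\\
$|\nabla f|$, $|\dot\sigma_s|$ & local Lipschitz constant of a function, metric speed of a curve;\\
$P_t$, $p_t$ & heat semigroup $e^{t\Delta}$ and its kernel with respect to $\mm$;\\
$Q_sf$ & Hopf--Lax transform, $Q_sf(x)=\min_z\{f(z)+c(z,x)/s\}$;\\
$\HJ[F]$ & $\partial_sF_s+\frac12|\nabla F_s|^2$, for a function $(s,x)\mapsto F_s(x)$;\\
geodesic & length-minimizing curve of constant speed.
\end{tabular}

\section{Introduction}

Let $\mu^\pm$ be probability measures on a compact metric space $(X,\sd)$ and let $c=\frac12\sd^2$. The \emph{entropic optimal transport problem} (EOT) with noise parameter $\eps\ge0$ is
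\begin{equation}\label{eot}
v_\eps\coloneqq\min_{\gamma\in\Pi(\mu^-,\mu^+)}\Big\{\int c\dd\gamma+\eps\,\Ent(\gamma|\mu^-\otimes\mu^+)\Big\}.
\end{equation}
For $\eps>0$ this is the quantity computed by Sinkhorn's algorithm, and $v_\eps-v_0$ is the bias incurred when it replaces $v_0=\frac12W_2^2(\mu^-,\mu^+)$.

For bounded, compactly supported densities on $\R^d$, Carlier, Pegon and Tamanini \cite{CPT} proved that
\begin{equation}\label{cpt}
v_\eps=v_0+\tfrac d2\,\eps\log(1/\eps)+O(\eps)
\end{equation}
for every $C^2$ cost with invertible mixed Hessian. They need no regularity of the solution of the transport problem, but they use that of the cost twice. Semiconcavity gives the upper bound, through an integral form of Alexandrov's theorem. Invertibility of the mixed Hessian, called the infinitesimal twist condition, gives the lower bound through Minty's trick.

\medskip

On a curved space, the squared distance falls outside this theory. It is singular on the cut locus, and a lower Ricci bound controls only the trace of its Hessian, from one side. On a Gromov--Hausdorff limit of manifolds, singular points can be dense and the dimension can drop. Since Ricci curvature is the geometric quantity that links transport to entropy, one may ask whether it governs the entropic bias by itself.

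We show that it does. We work with $\mathrm{RCD}(K,N)$ spaces, the Riemannian metric measure spaces with Ricci curvature at least $K$ and dimension at most $N$. They include weighted manifolds with these bounds and their limits, convex bodies, and finite-dimensional Alexandrov spaces. Up to a null set, such a space is covered by bi-Lipschitz charts $\xi$ with values in $\R^n$, where the integer $n\le N$ is the \emph{essential dimension}. Set
\[
H(r)\coloneqq\int_X\log\frac1{\mm(B_r(x))}\dd\mm(x).
\]

\begin{theorem}\label{thm:main}
Let $(X,\sd,\mm)$ be an $\mathrm{RCD}(K,N)$ space with $N<\infty$, diameter in $(0,D]$, and $\mm$ a probability measure of full support. Let $\mu^\pm$ be probability measures such that
\[
\cS\coloneqq1+\Ent(\mu^-|\mm)+\Ent(\mu^+|\mm)<\infty,
\]
and let $T$ be the optimal map from $\mu^-$ to $\mu^+$.
\begin{enumerate}[(i)]
\item There is a constant $C=C(K,N,D)$ such that, for every $\eps\in(0,1]$,
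\begin{equation}\label{uniform}
\big|v_\eps-v_0-\eps H(\sqrt\eps)\big|\le C\cS\,\eps .
\end{equation}
\item In each chart $\xi$, for $\mu^-$-a.e.\ $x$ there is a positive definite quadratic form $\sg_x$ on $\R^n$ such that
\begin{equation}\label{cross}
c(x,Tx')+c(x',Tx)-c(x,Tx)-c(x',Tx')=\sg_x\big(\xi(x')-\xi(x)\big)+o\big(\sd(x,x')^2\big)
\end{equation}
as $x'\to x$, in the sense of approximate limits. If $\vol_\sg=\sqrt{\det\sg}\dd\xi$ denotes the associated volume, then $\Ent(\mu^-|\vol_\sg)$ is finite and
\begin{equation}\label{expansion}
v_\eps=v_0+\frac n2\,\eps\log\frac1{2\pi\eps}-\eps\,\Ent(\mu^-|\vol_\sg)+o(\eps).
\end{equation}
\end{enumerate}
\end{theorem}

To our knowledge, \eqref{uniform} is new even on smooth manifolds. It involves no sectional curvature, injectivity radius or lower volume bound. It says that the bias is determined, up to $O(\eps)$, by the volume of balls at scale $\sqrt\eps$, whatever the marginals are. For example, on the flat torus with sides $1$ and $a\le1$ one has $H(r)=\log(1/r)+\log^+(a/r)+O(1)$, and \eqref{uniform} describes the passage from dimension one to dimension two uniformly in $a$. Since $H$ does not depend on the marginals, it cancels in the Sinkhorn divergence:
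\[
\Big|v_\eps(\mu^-,\mu^+)-\tfrac12v_\eps(\mu^-,\mu^-)-\tfrac12v_\eps(\mu^+,\mu^+)-\tfrac12W_2^2(\mu^-,\mu^+)\Big|\le C(K,N,D)\,\cS\,\eps .
\]
Corollary~\ref{cor:plans} gives the corresponding description of the optimal plans.

The proof concerns the duality gap $E=c-\phi\oplus\psi$, where $(\phi,\psi)$ are Kantorovich potentials.

For the \textbf{upper bound}, Laplacian comparison shows that $E$ grows at most quadratically on average. Only averages are controlled, and the densities have no lower bound, so we use a block approximation whose block sizes are chosen by a stopping rule.

For the \textbf{lower bound}, we attach a heat kernel to each of two almost minimizing curves. Both kernels are transported by nearly the same velocity field, so their overlap changes slowly. This gives a shortening inequality which replaces Minty's trick, and from it a bound on the volume of the sublevel sets of $E$.

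For the \textbf{term of order $\eps$}, we label the transport geodesics by a chart and compute the second variation of the Hamilton--Jacobi equation in these labels. Information on $c$ at $\mm\otimes\mm$-almost every point would not suffice, because the optimal plan is singular.

\subsection*{Related literature}

In Euclidean space, the term of order $\eps$ was identified in \cite{ADPZ,EMR} for the quadratic cost and in \cite{Pal} for regular convex costs. After \cite{CPT}, Eckstein and Nutz \cite{EN} obtained rates by quantization, and Malamut and Sylvestre \cite{MS} estimated the transport and entropy terms separately. Sharp expansions have recently been proved in \cite{CGN}, in \cite{NZ} for the distance cost, and in \cite{NPPT} for non-degenerate costs. The last of these assumes a $C^{2,1}$ duality gap and a $C^{1,1}$ contact set. In the smooth case, $\sg$ is the metric of Kim and McCann \cite{KM} restricted to the graph of $T$, up to normalization. L\'eger and Vialard \cite{LV} studied its role in Laplace asymptotics.

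On curved spaces most work concerns the Schr\"odinger problem, in which $e^{-c/\eps}$ is replaced by the heat kernel. See \cite{CT} for expansions on manifolds, \cite{GT,MTV} for nonsmooth spaces, and \cite{HZ} for an application to the stability of Kantorovich potentials. In flat space the two problems are equivalent. The Gaussian heat kernel bounds on RCD spaces lose a constant in the exponent, and do not compare them with the precision needed here.

Several ideas used below have earlier sources. Block approximation comes from \cite{CDPS}, and the use of the duality gap for both bounds from \cite{CPT}. The shortening principle goes back to Monge and Mather \cite[Chapter~8]{Vil}, and Minty's trick for general costs to \cite{MPW}. Colding and Naber \cite{CN} and Deng \cite{Deng} used heat flow to control balls along geodesics, and Lemma~\ref{lem:volume} is a form of their volume comparison. Bru\`e and Semola \cite{BS} used heat kernel estimates to control the distortion of flows. Smoothing curves by the heat flow is a basic device in \cite{MTV}. Lemma~\ref{lem:contact} is a contact set estimate in the spirit of \cite{Cab}. A competitor made of a Gaussian part and a small remainder also appears in \cite{CGN}.

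\subsection*{Structure of the paper}

Section~\ref{sec:prelim} lists the known results that we use. Sections~\ref{sec:upper} and~\ref{sec:lower} prove part (i) of Theorem~\ref{thm:main}. Section~\ref{sec:sharp} proves part (ii) and treats the optimal plans.

\section{Heat flow and transport under a Ricci bound}\label{sec:prelim}

We work under the assumptions of Theorem~\ref{thm:main} and write $\mu^\pm=\rho^\pm\mm$. We may assume $K\le0$ and $N>1$. Until the end of Section~\ref{sec:lower}, $C$ denotes positive constants depending only on $K,N,D$. We use the following facts, where $t\in(0,1]$.

\begin{enumerate}[(P1)]
\item $X$ is compact and geodesic, and $V_R(x)\le C(R/r)^NV_r(x)$ for $0<r\le R$ \cite{Stu}. In particular, Lebesgue's differentiation theorem holds. For Lipschitz $f$, $|\nabla f|$ agrees a.e.\ with the minimal weak upper gradient \cite{Che}, hence also with the descending slope, which is an upper gradient. The product $\langle\nabla f,\nabla h\rangle$ defined by polarization is a.e.\ bilinear and local, and obeys the chain and Leibniz rules \cite{AGS}.

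\item The kernel $p_t$ is symmetric and Lipschitz, and by \cite{JLZ}
\[
\frac{e^{-\sd(x,y)^2/3t}}{CV_{\sqrt t}(x)}\le p_t(x,y),\qquad
p_t(x,y)+\sqrt t\,|\nabla p_t(x,\cdot)|(y)\le\frac{Ce^{-\sd(x,y)^2/5t}}{V_{\sqrt t}(x)},
\]
where the gradient bound holds for a.e.\ $y$.

\item For Lipschitz $h$, one has $|\nabla P_th|^2\le e^{-2Kt}P_t(|\nabla h|^2)$ at every point. Moreover $\|p_t(x,\cdot)-p_t(y,\cdot)\|_{L^1}\le C\sd(x,y)/\sqrt t$. See \cite[Section~6]{AGS}.

\item For $z\in X$ and Lipschitz $u\ge0$, one has $\int\langle\nabla u,\nabla c(z,\cdot)\rangle\dd\mm\ge-C\int u\dd\mm$ \cite{Gig}. Taking $u=p_t(x,\cdot)$ and integrating in $t$ gives
\begin{equation}\label{lap}
P_t\big(c(z,\cdot)\big)(x)\le c(z,x)+Ct .
\end{equation}

\item From a probability measure $\nu_0\ll\mm$ to any probability measure $\nu_1$ there is a unique optimal geodesic plan, and it is induced by a map. Its marginals $\nu_s$ satisfy $\|\mathrm d\nu_s/\mathrm d\mm\|_\infty\le(1-s)^{-N}e^{Cs}\|\mathrm d\nu_0/\mathrm d\mm\|_\infty$ for $s\in[0,1)$. See \cite{GRS} and \cite[Theorem~1.1]{CM}.

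\item For some integer $n\in[1,N]$, almost all of $X$ is covered by countably many Borel sets $U$ with bi-Lipschitz embeddings $\xi:U\to\R^n$ such that $\xi_\#(\mm|_U)\ll\lbm^n$ \cite{MN,KeM,GP,BS}.
\end{enumerate}

From (P1), (P2), \eqref{lap} and the inequality $\frac25>\frac13$, the function $u=p_t(x,\cdot)$ satisfies
\begin{equation}\label{fisher}
\int\frac{|\nabla u|^2}{u}\dd\mm\le\frac Ct,\qquad\Big|\int u\log u\dd\mm+\log V_{\sqrt t}(x)\Big|\le C .
\end{equation}
The same facts give, for $h\ge0$ and $R\ge1$,
\begin{equation}\label{mean}
\fint_{B_{R\sqrt t}(x)}h\dd\mm\le Ce^{R^2}P_th(x),
\end{equation}
and, if $x$ is a Lebesgue point of a bounded function $h$,
\begin{equation}\label{leb}
P_th(x_t)\to h(x)\qquad\text{as }t\to0\text{ with }\sd(x_t,x)=O(\sqrt t).
\end{equation}
We also use the entropy inequality for probability measures,
\begin{equation}\label{dv}
\int h\dd\mu\le\Ent(\mu|\mm)+\log\int e^h\dd\mm .
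\end{equation}

Fix $c$-conjugate Kantorovich potentials $\phi,\psi$ on all of $X$, and set $E=c-\phi\oplus\psi$. Then $E\ge0$, every $x$ has some $y$ with $E(x,y)=0$, and $E(x,Tx)=0$ for $\mu^-$-a.e.\ $x$. We shall estimate
\begin{equation}\label{weps}
w_\eps\coloneqq\frac{v_\eps-v_0}\eps=\min_{\gamma\in\Pi(\mu^-,\mu^+)}\Big\{\frac1\eps\int E\dd\gamma+\Ent(\gamma|\mu^-\otimes\mu^+)\Big\}.
\end{equation}
For a finite measure $\pi\ll\mu^-\otimes\mu^-$, let
\[
\cF_\eps(\pi)\coloneqq\frac1\eps\int E(x,Tx')\dd\pi(x,x')+\Ent(\pi|\mu^-\otimes\mu^-).
\]

\begin{lemma}\label{lem:compare}
For $\pi\in\Pi(\mu^-,\mu^-)$ we have $w_\eps\le\cF_\eps(\pi)$. For every positive Borel function $b$ with $\log b$ bounded,
\begin{equation}\label{dual}
w_\eps\ge-\Ent(\mu^+|\mm)+\int\log b\dd\mu^+-\int\log\Big(\int e^{-E(x,y)/\eps}b(y)\dd\mm(y)\Big)\dd\mu^-(x).
\end{equation}
\end{lemma}

\begin{proof}
For the first claim, use $(\id\times T)_\#\pi$ in \eqref{weps}; relative entropy does not increase under push-forward. For the second, disintegrate a coupling as $\gamma=\mu^-(\mathrm dx)\gamma^x(\mathrm dy)$. Then
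\[
\Ent(\gamma|\mu^-\otimes\mu^+)=\int\Ent(\gamma^x|\mm)\dd\mu^-(x)-\Ent(\mu^+|\mm),
\]
and we apply \eqref{dv} to $\gamma^x$ with $h=\log b-E(x,\cdot)/\eps$.
\end{proof}

\section{Upper bound}\label{sec:upper}

We construct the competitor for any $\mu\ll\mu^-$, since Section~\ref{sec:sharp} needs this generality.

\begin{proposition}\label{prop:upper}
Let $\mu\ll\mu^-$ be a probability measure with $\Ent(\mu|\mm)<\infty$, and let $r\in(0,1]$. There is $\pi\in\Pi(\mu,\mu)$ such that
\[
\int E(x,Tx')\dd\pi\le Cr^2,\qquad\Ent(\pi|\mu\otimes\mu)\le\int\log\frac1{V_r}\dd\mu+C\big(1+\Ent(\mu|\mm)\big).
\]
\end{proposition}

The next lemma takes the place of the integral Alexandrov theorem of \cite{CPT}.

\begin{lemma}\label{lem:alexandrov}
For $r\in(0,1]$ there is a continuous function $a_r\ge0$ with $\int a_r\dd\mm\le C$ such that
\[
\fint_{B_r(x)}E(\cdot,y)\dd\mm\le a_r(x)\,r^2\qquad\text{whenever }E(x,y)=0 .
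\]
\end{lemma}

\begin{proof}
Let $t=r^2$ and $E(x,y)=0$. By \eqref{mean} and \eqref{lap},
\[
0\le\fint_{B_r(x)}E(\cdot,y)\dd\mm\le CP_t\big(E(\cdot,y)\big)(x)\le C\big(Ct+\phi(x)-P_t\phi(x)\big).
\]
Define $a_r(x)r^2$ to be the last expression. It is nonnegative because every $x$ has such a $y$. The bound on its integral follows from $\int(\phi-P_t\phi)\dd\mm=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Write $\mu=\rho\mm$ and $r_j=4^{-j}r$ for $j\ge0$. The Voronoi cells of a maximal $r_j/3$-separated set give a finite Borel partition $\mathcal U_j$ of $X$ such that
\[
U\subseteq B_{r_j}(x)\quad\text{and}\quad\mm(U)\ge V_{r_j}(x)/C\qquad\text{for }x\in U\in\mathcal U_j .
\]
Let $G_j=\{\rho\le2^j,\ a_{r_j}\le2^j\}$ and $R_0=X$. Given $R_j$, call $A=U\cap G_j\cap R_j$ a \emph{block of generation $j$} if $U\in\mathcal U_j$ and $\mu(A)\ge2^{-j}\mm(U)$. Remove these blocks from $R_j$ to obtain $R_{j+1}$. By Markov's inequality for $a_{r_j}$,
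\[
\mu(R_{j+1})\le2^{-j}+\mu(X\setminus G_j)\le\mu(\rho>2^{j/2})+C2^{-j/2}.
\]
Thus the blocks partition $\mu$-almost all of $X$, and the generation $J(x)$ of the block containing $x$ satisfies
\begin{equation}\label{generation}
\int J\dd\mu=\sum_{j\ge0}\mu(R_{j+1})\le C\big(1+\Ent(\mu|\mm)\big).
\end{equation}

Set $\pi=\sum_A\mu|_A\otimes\mu|_A/\mu(A)$. If $A\subseteq U$ has generation $j$, then for $\mu$-a.e.\ $x'\in A$,
\[
\frac1{\mu(A)}\int_AE(x,Tx')\dd\mu(x)\le\frac{4^j}{\mm(U)}\int_{B_{r_j}(x')}E(\cdot,Tx')\dd\mm\le C8^jr_j^2\le Cr^2 .
\]
This proves the first estimate. For $x\in A$, (P1) gives $\mu(A)\ge2^{-j}4^{-jN}V_r(x)/C$. Hence
\[
\Ent(\pi|\mu\otimes\mu)=\sum_A\mu(A)\log\frac1{\mu(A)}\le\int\Big(\log\frac1{V_r}+C(1+J)\Big)\dd\mu,
\]
and \eqref{generation} gives the second estimate.
\end{proof}

\section{Lower bound}\label{sec:lower}

By \eqref{dual}, it suffices to bound the measure of the sets $\{y:E(x,y)\le R^2\}$. We first compare almost minimizing curves at interior times. We then show that most endpoints can be treated as interior points.

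\subsection{Heat kernels along almost minimizing curves}

In this subsection $1\le b-a\le3$ and $\delta\in(0,1/2]$.

\begin{definition}
A \emph{subsolution} on $[a,b]$ is a function $f:[a,b]\times X\to(-\infty,+\infty]$, finite and locally Lipschitz on $(a,b]\times X$, such that
\begin{equation}\label{sub}
f_{s'}(x')\le f_s(x)+\frac{c(x,x')}{s'-s}\qquad\text{for }s<s'\text{ and }x,x'\in X.
\end{equation}
The \emph{excess} of a Lipschitz curve $\sigma:[a,b]\to X$ with respect to $f$ is
\[
e(\sigma)\coloneqq\frac12\int_a^b|\dot\sigma_s|^2\dd s+f_a(\sigma_a)-f_b(\sigma_b)\ge0 .
\]
\end{definition}

One example is $f_s=Q_{s-a}f_a$ with $f_a$ continuous. Another is $f_s=c(z,\cdot)/(s-a)$, with $f_a$ equal to $0$ at $z$ and $+\infty$ elsewhere. A curve of zero excess is a geodesic, and \eqref{sub} is an equality along it.

Every subsolution satisfies
\begin{equation}\label{hj}
\HJ[f]\le0\qquad\text{a.e.}
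\end{equation}
Indeed, if $x_i\to x$ realize the descending slope $\lambda>0$ of $f_s$ at $x$, apply \eqref{sub} to the points $(s,x_i)$ and $(s+\sd(x_i,x)/\lambda,x)$. This gives $\partial_sf_s(x)\le-\lambda^2/2$ wherever the derivative exists. If $\lambda=0$, use that $f$ is non-increasing in $s$.

Let $\sigma$ be a Lipschitz curve, $t\in(0,1]$ and $u_s=p_t(\sigma_s,\cdot)$. The function $(s,x)\mapsto u_s(x)$ is Lipschitz, so for a.e.\ $s$ the derivative $\partial_su_s$ exists $\mm$-a.e. Since $\int h\,u_s\dd\mm=P_th(\sigma_s)$, (P3) and Young's inequality give, for a.e.\ $s$ and all Lipschitz $h$,
\begin{equation}\label{basic}
\int h\,\partial_su_s\dd\mm\le\frac12e^{-2Kt}|\dot\sigma_s|^2+\frac12\int|\nabla h|^2u_s\dd\mm .
\end{equation}
The exceptional set of times does not depend on $h$. When the excess is small, $u_s$ almost solves the continuity equation with velocity $\nabla f_s$, in the following sense.

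\begin{lemma}\label{lem:cloud}
Let $f$ be a subsolution on $[a,b]$ and let $e(\sigma)<\infty$. There is a function $q\ge0$ with
\[
\int_{a+\delta}^{b-\delta}q(s)\dd s\le C\Big(e(\sigma)+\frac t\delta\Big)
\]
such that, for a.e.\ $s$ and all Lipschitz $h$,
\begin{equation}\label{cloud}
\Big|\int h\,\partial_su_s\dd\mm-\int\langle\nabla h,\nabla f_s\rangle u_s\dd\mm\Big|^2\le2q(s)\int|\nabla h|^2u_s\dd\mm .
\end{equation}
\end{lemma}

\begin{proof}
Set $q(s)=\frac12e^{-2Kt}|\dot\sigma_s|^2-\frac{\mathrm d}{\mathrm ds}P_tf_s(\sigma_s)$. By \eqref{hj},
\[
\frac{\mathrm d}{\mathrm ds}P_tf_s(\sigma_s)\le\int f_s\,\partial_su_s\dd\mm-\frac12\int|\nabla f_s|^2u_s\dd\mm .
\]
Combining this with \eqref{basic} for $f_s+\lambda h$ gives, for all $\lambda\in\R$,
\[
\lambda\int\big(h\,\partial_su_s-\langle\nabla h,\nabla f_s\rangle u_s\big)\dd\mm\le q(s)+\frac{\lambda^2}2\int|\nabla h|^2u_s\dd\mm .
\]
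Hence $q\ge0$ and \eqref{cloud} holds. Next, \eqref{sub} and \eqref{lap} give
\begin{align*}
P_tf_{a+\delta}(\sigma_{a+\delta})&\le f_a(\sigma_a)+\frac12\int_a^{a+\delta}|\dot\sigma_s|^2\dd s+\frac{Ct}\delta,\\
P_tf_{b-\delta}(\sigma_{b-\delta})&\ge f_b(\sigma_b)-\frac12\int_{b-\delta}^b|\dot\sigma_s|^2\dd s-\frac{Ct}\delta .
\end{align*}
Therefore $\int_{a+\delta}^{b-\delta}q\le e(\sigma)+Ct\int_a^b|\dot\sigma_s|^2\dd s+Ct/\delta$. Finally, $\int_a^b|\dot\sigma_s|^2\dd s\le2e(\sigma)+D^2$ by \eqref{sub}.
\end{proof}

The following shortening inequality plays the role of Minty's trick.

\begin{lemma}\label{lem:short}
Let $\sigma,\tau$ be Lipschitz curves on $[a,b]$, and let $e=e(\sigma)+e(\tau)$ be the sum of their excesses for the same subsolution. If $e<\infty$, then for $s,s'\in[a+\delta,b-\delta]$,
\[
\sd(\sigma_{s'},\tau_{s'})^2\le\delta^{-C}\big(\sd(\sigma_s,\tau_s)^2+|s-s'|\,e\big).
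\]
\end{lemma}

\begin{proof}
Fix $t\in(0,1]$, write $u=p_t(\sigma_s,\cdot)$ and $v=p_t(\tau_s,\cdot)$, and set
\[
\mathcal D(s)=\frac12\int\frac{(u-v)^2}{u+v}\dd\mm=1-2\int\frac{uv}{u+v}\dd\mm .
\]
By (P3), and by Markov's inequality together with \eqref{lap},
\begin{equation}\label{overlap}
\mathcal D(s)\le\frac{C\sd(\sigma_s,\tau_s)}{\sqrt t},\qquad1-\mathcal D(s)\le2\int u\wedge v\dd\mm\le\frac{Ct}{\sd(\sigma_s,\tau_s)^2}.
\end{equation}
Let $z=(u-v)/(u+v)$, $h_1=2z-z^2$ and $h_2=-2z-z^2$. Direct computation gives
\[
2\mathcal D'(s)=\int(h_1\partial_su+h_2\partial_sv)\dd\mm,\qquad u\nabla h_1+v\nabla h_2=0,
\]
and $|\nabla h_i|\le8(|\nabla u|+|\nabla v|)/(u+v)$. By \eqref{fisher}, $\int|\nabla h_i|^2(u+v)\dd\mm\le C/t$.

Apply \eqref{cloud} to $(\sigma,h_1)$ and to $(\tau,h_2)$. The two terms containing $\nabla f_s$ cancel, so that $|\mathcal D'|^2\le C(q_\sigma+q_\tau)/t$. Consequently,
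\begin{equation}\label{slow}
|\mathcal D(s')-\mathcal D(s)|^2\le C|s-s'|\Big(\frac et+\frac1\delta\Big).
\end{equation}

Let $L=L(K,N,D)$ be large, and suppose that
\[
|s-s'|\le\delta/L,\qquad L\big(\sd(\sigma_s,\tau_s)^2+|s-s'|e\big)<t\le1 .
\]
Then $\mathcal D(s')\le1/2$ by \eqref{overlap} and \eqref{slow}, and hence $\sd(\sigma_{s'},\tau_{s'})^2\le Ct$. Taking the infimum over $t$ gives
\[
\sd(\sigma_{s'},\tau_{s'})^2\le C\big(\sd(\sigma_s,\tau_s)^2+|s-s'|e\big).
\]
If no admissible $t$ exists, this inequality holds because the diameter is at most $D$.

For general $s,s'$, split the interval between them into at most $C\log(1/\delta)$ subintervals, each of length at most $1/L$ times its distance to $\{a,b\}$, and at most $1/(2L)$. Iterating the last inequality proves the lemma.
\end{proof}

The same method gives a short proof of the volume comparison of \cite{CN,Deng}, in the form we need.

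\begin{lemma}\label{lem:volume}
If $\sigma:[a,b]\to X$ is a geodesic, $s,s'\in[a+\delta,b-\delta]$ and $r\in(0,1]$, then $V_r(\sigma_{s'})\le\delta^{-C}V_r(\sigma_s)$.
\end{lemma}

\begin{proof}
The curve $\sigma$ has zero excess for $f_s=c(\sigma_a,\cdot)/(s-a)$. Take $t=r^2$ and $h=\log u_s$ in \eqref{cloud}. By (P4) and \eqref{fisher},
\[
\frac{\mathrm d}{\mathrm ds}\int u_s\log u_s\dd\mm\ge-\frac C\delta-C\sqrt{q(s)/t}\qquad\text{a.e.\ on }[a+\delta,b-\delta].
\]
On this interval $\int q\le Ct/\delta$. Integrating and using \eqref{fisher} again, we get $V_r(\sigma_{s'})\le CV_r(\sigma_s)$ when $0\le s'-s\le\delta$. Reversing time gives the opposite comparison. We conclude by the same subdivision as above.
\end{proof}

\subsection{Extension beyond the endpoints}

For a $c$-concave function $\varphi$ and $\delta\in(0,1/2]$, consider the compact set
\[
X_\delta(\varphi)\coloneqq\big\{x\in X:\ Q_\delta\varphi(z)=\varphi(x)+c(z,x)/\delta\ \text{ for some }z\in X\big\}.
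\]
We use repeatedly that $\min_x\{c(z,x)/\alpha+c(x,y)/\beta\}=c(z,y)/(\alpha+\beta)$ for $\alpha,\beta>0$. In particular, moving $z$ towards $x$ along a geodesic shows that $X_\delta(\varphi)$ increases as $\delta$ decreases.

\begin{lemma}\label{lem:contact}
$\mm(X\setminus X_\delta(\varphi))\le C\delta$.
\end{lemma}

\begin{proof}
We have $Q_\delta\varphi(z)=\min_y\{c(z,y)/(1+\delta)-\varphi^c(y)\}$. Let $y(z)$ be a Borel selection of minimizers. By duality it is an optimal map from $\mm$ to its image. If $x$ is the point at time $\delta/(1+\delta)$ on a geodesic from $z$ to $y=y(z)$, then
\[
\varphi(x)+\frac{c(z,x)}\delta\le c(x,y)-\varphi^c(y)+\frac{c(z,x)}\delta=Q_\delta\varphi(z).
\]
So the interpolating measure at that time is concentrated on $X_\delta(\varphi)$. By (P5) its density is at most $e^{C\delta}$, whence $\mm(X_\delta(\varphi))\ge e^{-C\delta}$.
\end{proof}

Set $X^-_\delta=X_\delta(\phi)$ and $X^+_\delta=X_\delta(\psi)$. For $s\ge-\delta$, define the subsolution
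\[
f^\delta_s\coloneqq Q_{s+\delta}(-Q_\delta\phi).
\]
It follows from the definitions that $f^\delta_0=-\phi$ on $X^-_\delta$.

\begin{lemma}\label{lem:extend}
Let $\sigma:[0,1]\to X$ be a geodesic from $x\in X^-_\delta$ to $y\in X$. It extends to a Lipschitz curve on $[-\delta,1]$ whose excess for $f^\delta$ is at most $E(x,y)$. If $y\in X^+_\delta$, it extends to $[-\delta,1+\delta]$ with the same bound.
\end{lemma}

\begin{proof}
From $\phi\oplus\psi\le c$ we get
\[
Q_\delta\phi\oplus\psi\le\frac c{1+\delta},\qquad Q_\delta\phi\oplus Q_\delta\psi\le\frac c{1+2\delta}.
\]
Equivalently, $f^\delta_1\ge\psi$ and $f^\delta_{1+\delta}\ge Q_\delta\psi$. Take $z$ as in the definition of $X_\delta^-$, and precede $\sigma$ by a geodesic from $z$ to $x$. The excess is at most
\[
c(z,x)/\delta+c(x,y)-Q_\delta\phi(z)-\psi(y)=E(x,y).
\]
If $y\in X^+_\delta$, append a geodesic from $y$ to the corresponding point $z'$, and use $Q_\delta\psi(z')=\psi(y)+c(y,z')/\delta$.
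\end{proof}

Together with Lemma~\ref{lem:short}, this gives a quadratic detachment inequality: for $x,x'\in X^-_\delta$ and $y,y'\in X^+_\delta$,
\begin{equation}\label{detach}
\sd(x,x')^2\le\delta^{-C}\big(\sd(y,y')^2+E(x,y)+E(x',y')\big).
\end{equation}
We can also compare the volumes of balls with different centres.

\begin{lemma}\label{lem:H}
Let $\Theta(x)=\sup_{0<r\le1}|\log(1/V_r(x))-H(r)|$. For every probability measure $\mu$,
\[
\int\Theta\dd\mu\le C\big(1+\Ent(\mu|\mm)\big).
\]
\end{lemma}

\begin{proof}
Let $\Theta(x,y)=\sup_{0<r\le1}|\log V_r(x)-\log V_r(y)|$. If $x\in X_\delta(c(\cdot,y))$, every geodesic from $x$ to $y$ extends to a geodesic on $[-\delta,1]$. Suppose also that $y\in X_\delta(c(\cdot,x))$. Lemma~\ref{lem:volume} then compares both $x$ and $y$ with a midpoint, and gives $\Theta(x,y)\le C\log(1/\delta)$.

By Lemma~\ref{lem:contact} and Fubini's theorem, the remaining pairs have $\mm\otimes\mm$-measure at most $C\delta$. Hence $\iint e^{\alpha\Theta(x,y)}\dd\mm\dd\mm\le C$ for some $\alpha=\alpha(K,N,D)>0$. Since $\Theta(x)\le\int\Theta(x,y)\dd\mm(y)$, Jensen's inequality gives $\int e^{\alpha\Theta(x)}\dd\mm\le C$. Now apply \eqref{dv}.
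\end{proof}

\subsection{Proof of the uniform estimate}

Let $\Lambda(x)=\inf\{2^k:k\ge1,\ x\in X^-_{2^{-k}}\}$. Lemma~\ref{lem:contact} gives $\int\sqrt\Lambda\dd\mm\le C$, so by \eqref{dv},
\begin{equation}\label{logLambda}
\int\log\Lambda\dd\mu^-\le C\cS .
\end{equation}

\begin{proposition}\label{prop:section}
If $\Lambda(x)<\infty$ and $r\in(0,1]$, then
\[
\int e^{-E(x,y)/r^2}\dd\mm(y)\le\Lambda(x)^CV_r(x).
\]
\end{proposition}

\begin{proof}
Let $\delta=1/\Lambda(x)$ and choose $y_0$ with $E(x,y_0)=0$. Lemma~\ref{lem:extend} gives a geodesic $\sigma$ on $[-\delta,1]$ of zero excess, with $\sigma_0=x$ and $\sigma_1=y_0$.

For $R\ge r$ let $S_R=\{y:E(x,y)\le R^2\}$. Every geodesic $\tau$ from $x$ to a point of $S_R$ has an extension of excess at most $R^2$. Since $\tau_0=\sigma_0$, Lemma~\ref{lem:short} gives $\sd(\tau_{1/2},\sigma_{1/2})<\delta^{-C}R$. Apply (P5) at time $1/2$ to the transport of $\mm|_{S_R}/\mm(S_R)$ onto the Dirac mass at $x$. With (P1) and Lemma~\ref{lem:volume}, we obtain
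\[
\mm(S_R)\le CV_{\delta^{-C}R}(\sigma_{1/2})\le\delta^{-C}(R/r)^NV_r(x).
\]
The integral is at most $\sum_{k\ge1}e^{-(k-1)^2}\mm(S_{kr})$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $r=\sqrt\eps$. Proposition~\ref{prop:upper} and Lemma~\ref{lem:compare} give
\[
w_\eps\le\int\log(1/V_r)\dd\mu^-+C\cS .
\]
Inequality \eqref{dual} with $b=1$, Proposition~\ref{prop:section} and \eqref{logLambda} give
\[
w_\eps\ge\int\log(1/V_r)\dd\mu^--C\cS .
\]
By Lemma~\ref{lem:H}, the integral differs from $H(r)$ by at most $C\cS$.
\end{proof}

\begin{example}
The theorem fails for $\mathrm{CD}(K,N)$ spaces that are not Riemannian. The rectangle $[0,4]\times[0,1]$, with the $\ell^\infty$ distance and normalized area, is $\mathrm{CD}(0,2)$. Let $\mu^-$ and $\mu^+$ be uniform on $[0,1]^2$ and $[3,4]\times[0,1]$. The cost depends only on the first coordinates, so \eqref{cpt} gives $w_\eps=\frac12\log(1/\eps)+O(1)$. However, $H(\sqrt\eps)=\log(1/\eps)+O(1)$.
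\end{example}

\section{The term of order \texorpdfstring{$\eps$}{epsilon}}\label{sec:sharp}

From now on, constants may depend on the space, the marginals and the other objects that have been fixed. They do not depend on $r=\sqrt\eps$.

\subsection{Lagrangian charts}

By (P5) applied in both directions, $T$ is injective on a set of full $\mu^-$-measure. By (P6), Lemma~\ref{lem:contact} and Lusin's theorem, almost all of this set is a countable disjoint union of compact sets $Z$, called \emph{pieces}, with the following properties.
\begin{enumerate}[(a)]
\item $E(x,Tx)=0$ on $Z$, and $Z\subseteq X^-_\delta$, $T(Z)\subseteq X^+_\delta$ for some $\delta\in(0,1/2]$.
\item $T$ is continuous on $Z$, and $\rho^-$, $\rho^+\circ T$ are continuous and positive on $Z$.
\item There is a bi-Lipschitz chart $\xi:Z\to\R^n$ with $\xi_\#(\mu^-|_Z)=\varrho\lbm^n$, where $\varrho$ is continuous and positive on $\xi(Z)$ and vanishes elsewhere.
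\end{enumerate}
If $x\in Z$ is a density point of $Z$ and $\xi(x)$ is a density point of $\xi(Z)$, then $V_r(x)\asymp r^n$ for $r\le1$. Since $\Theta$ is finite a.e., it follows that
\begin{equation}\label{Hn}
H(r)=n\log(1/r)+O(1).
\end{equation}

Fix a piece $Z$, and write $f=f^\delta$ and $I=[-\delta/2,1+\delta/2]$. For $x\in Z$, Lemma~\ref{lem:extend} provides a geodesic $s\mapsto T_sx$ on $[-\delta,1+\delta]$ of zero excess, with $T_0x=x$ and $T_1x=Tx$. In particular,
\begin{equation}\label{ends}
f_0=-\phi\ \text{ on }Z,\qquad f_1=\psi\ \text{ on }T(Z).
\end{equation}
By Lemma~\ref{lem:short}, the maps $T_s$, $s\in I$, are uniformly bi-Lipschitz on $Z$. Hence $(s,T_sx)\mapsto\xi(x)$ is Lipschitz on the compact set
\[
\mathcal Z=\{(s,T_sx):s\in I,\ x\in Z\}.
\]
Extend it to a Lipschitz map $(s,z)\mapsto\xi_s(z)$ from $I\times X$ to $\R^n$. By (P5), applied from both ends,
\[
(T_s)_\#(\mu^-|_Z)=\rho_s\mm\quad\text{with }\rho_s\le C,\qquad s\in[0,1].
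\]
We choose $\rho_s(z)$ jointly Borel and zero outside $T_s(Z)$.

\begin{lemma}\label{lem:chain}
Let $G$ be locally Lipschitz on $(0,1)\times X$. For a.e.\ $s$ and $\mu^-$-a.e.\ $x\in Z$,
\[
\HJ[f](s,T_sx)=0,\qquad\frac{\mathrm d}{\mathrm ds}G_s(T_sx)=\big(\partial_sG_s+\langle\nabla G_s,\nabla f_s\rangle\big)(T_sx).
\]
\end{lemma}

\begin{proof}
Write $\sigma_s=T_sx$. Since $\rho_s\le C$, properties that hold a.e.\ in $(0,1)\times X$ hold at $(s,\sigma_s)$ for a.e.\ $(s,x)$. For locally Lipschitz $F$, the diagonal differentiation inequality \cite[Lemma~4.3.4]{AGSbook} gives
\[
\frac{\mathrm d}{\mathrm ds}F_s(\sigma_s)\le\partial_sF_s(\sigma_s)+|\nabla F_s|(\sigma_s)|\dot\sigma_s|\le\HJ[F](s,\sigma_s)+\frac12|\dot\sigma_s|^2\qquad\text{a.e.}
\]
Take $F=f+\eta G$ with $\eta$ rational, and use $\frac{\mathrm d}{\mathrm ds}f_s(\sigma_s)=\frac12|\dot\sigma_s|^2$. The choice $\eta=0$, together with \eqref{hj}, gives the first identity. Letting $\eta\to0$ from both sides gives the second.
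\end{proof}

Define the bounded Borel functions
\[
\Gamma_s=\big(\langle\nabla\xi^i_s,\nabla\xi^l_s\rangle\big)_{1\le i,l\le n},\qquad\omega^j_s=\sum_{i=1}^n\big|\nabla(\xi^i_s-P_{1/j}\xi^i_s)\big|^2\quad(j\ge1).
\]
By (P3) and the strong continuity of $P_t$ in $W^{1,2}$, we have $\int_0^1\int\omega^j_s\dd\mm\dd s\to0$. Call $x\in Z$ \emph{good} if:
\begin{itemize}
\item $x$ and $\xi(x)$ are density points of $Z$ and $\xi(Z)$;
\item for a.e.\ $s\in[0,1]$, $T_sx$ is a Lebesgue point of $\rho_s$, $\Gamma_s$ and all the $\omega^j_s$, and $\rho_s(T_sx)>0$;
\item $\liminf_{j\to\infty}\int_0^1\omega^j_s(T_sx)\dd s=0$.
\end{itemize}
By Fubini's theorem and Fatou's lemma, $\mu^-$-a.e.\ point of $Z$ is good. At a good point, Lemma~\ref{lem:volume} gives $V_r(T_sx)\asymp r^n$ uniformly in $s\in[0,1]$ and $r\le1$. We define the positive semidefinite matrix
\begin{equation}\label{Sigma}
\Sigma(x)\coloneqq\int_0^1\Gamma_s(T_sx)\dd s .
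\end{equation}

\subsection{Second-order expansion of the duality gap}

\begin{proposition}\label{prop:second}
Let $x\in Z$ be good. Then $\Sigma=\Sigma(x)$ is positive definite. Write $x_r(\zeta)=\xi^{-1}(\xi(x)+r\zeta)$ whenever this is defined. As $r\to0$, both functions
\[
\zeta\mapsto r^{-2}E(x,Tx_r(\zeta))\qquad\text{and}\qquad\zeta\mapsto r^{-2}E(x_r(\zeta),Tx)
\]
converge to $\frac12\Sigma^{-1}\zeta\cdot\zeta$, locally in measure on $\R^n$.
\end{proposition}

\begin{proof}
Exchanging the marginals and reversing time preserves the curves, their labels and $\Sigma$. It therefore suffices to treat the first function. Call it $E_r$, and set $E_r=+\infty$ where $x_r$ is undefined. Fix $p\in\R^n$ and write $h_s=p\cdot\xi_s$.

\medskip
\textbf{Step 1: a perturbed subsolution.}
Let $s<s'$ in $I$ and $x_1,x_2\in Z$. Consider the curve that follows the geodesic of $x_1$ until time $s$, then a geodesic from $T_sx_1$ to $T_{s'}x_2$, and then the geodesic of $x_2$. Its excess is
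\[
e=\frac{c(T_sx_1,T_{s'}x_2)}{s'-s}+f_s(T_sx_1)-f_{s'}(T_{s'}x_2).
\]
Comparing it with the geodesic of $x_1$ in Lemma~\ref{lem:short} gives $|\xi(x_2)-\xi(x_1)|^2\le C(s'-s)e$. Hence there is $M$, independent of $r,s,s',x_1,x_2$, such that
\[
r\,p\cdot\big(\xi(x_2)-\xi(x_1)\big)\le e+Mr^2(s'-s).
\]
This says that $\Phi_s\coloneqq f_s+rh_s-Mr^2s$ satisfies \eqref{sub} between points of $\mathcal Z$.

We extend $\Phi|_{\mathcal Z}$ to a subsolution by a McShane formula. For $L\ge1$, $\alpha\in\R$ and $\beta\ge0$, let
\[
\ell(\alpha,\beta)=\max_{0\le\lambda\le L}\big(\lambda\beta-\tfrac12\lambda^2\alpha\big).
\]
This function is Lipschitz, subadditive, non-decreasing in $\beta$, and zero at the origin. If $\alpha>0$ then $\ell\le\beta^2/(2\alpha)$, with equality when $\beta\le L\alpha$. If $\beta\ge L\alpha$ then $\ell\ge\frac L4(|\alpha|+\beta)$. The function $\Phi$ is Lipschitz on $I\times X$, uniformly in $r\le1$. So for large $L$,
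\[
\Phi_{s'}(z')-\Phi_s(z)\le\ell\big(s'-s,\sd(z,z')\big)\qquad\text{for all }(s,z),(s',z')\in\mathcal Z .
\]
It follows that
\[
F_{s'}(z')\coloneqq\min_{(s,z)\in\mathcal Z}\big\{\Phi_s(z)+\ell\big(s'-s,\sd(z,z')\big)\big\}
\]
is a Lipschitz subsolution on $I$ which equals $\Phi$ on $\mathcal Z$.

By locality, $\HJ[F]=\HJ[\Phi]$ a.e.\ on $\mathcal Z$. Since $h_s(T_sx')$ does not depend on $s$, Lemma~\ref{lem:chain} gives $\HJ[f]=0$ and $\partial_sh_s+\langle\nabla h_s,\nabla f_s\rangle=0$ a.e.\ on $\{\rho_s>0\}$. Using \eqref{hj} elsewhere, we obtain
\begin{equation}\label{HF}
\HJ[F]\le r^2b_s\quad\text{a.e.\ on }[0,1]\times X,\qquad b_s\coloneqq\big(\tfrac12\Gamma_sp\cdot p-M\big)\mathbf 1_{\{\rho_s>0\}} .
\end{equation}
The function $b_s$ is bounded and does not depend on $r$.

\medskip
\textbf{Step 2: lower bound.} We claim that, for every $\zeta$,
\begin{equation}\label{liminf}
\liminf_{r\to0}E_r(\zeta)\ge p\cdot\zeta-\tfrac12\Sigma p\cdot p .
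\end{equation}
Take a sequence $r\to0$ along which $E_r(\zeta)$ is bounded, and let $x'=x_r(\zeta)$. Let $\tau$ be the curve of Step~1 with $(s,s',x_1,x_2)=(0,1,x,x')$. By \eqref{ends}, its excess is $r^2E_r(\zeta)$. Lemma~\ref{lem:short} therefore gives $\sd(\tau_s,T_sx)=O(r)$ on $[0,1]$.

Fix $\theta\in(0,\delta/2)$ and put $t=\theta^2r^2$. Integrating \eqref{basic} along $\tau$, with test function $F_s$, and using \eqref{HF}, we find
\[
P_tF_1(Tx')-P_tF_0(x)\le c(x,Tx')+Ct+r^2\int_0^1P_tb_s(\tau_s)\dd s .
\]
By \eqref{sub}, \eqref{lap} and the equality $F=\Phi$ on $\mathcal Z$,
\[
P_tF_0(x)\le F_{-\theta}(T_{-\theta}x)+\frac{c(T_{-\theta}x,x)+Ct}\theta\le F_0(x)+C\theta r^2 .
\]
In the same way, using time $1+\theta$, we have $P_tF_1(Tx')\ge F_1(Tx')-C\theta r^2$. Here $C$ is independent of $\theta$. Since
\[
F_1(Tx')-F_0(x)=\phi(x)+\psi(Tx')+r^2(p\cdot\zeta-M),
\]
we get
\[
p\cdot\zeta-M-C\theta\le E_r(\zeta)+\int_0^1P_tb_s(\tau_s)\dd s .
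\]
For a.e.\ $s$, the point $T_sx$ is a Lebesgue point of $b_s$. By \eqref{leb} and dominated convergence, the integral tends to $\frac12\Sigma p\cdot p-M$. Letting $\theta\to0$ proves \eqref{liminf}.

\medskip
\textbf{Step 3: upper bound on average.}
Let $k>0$ and $\lambda\in(0,\delta/2)$. Let $\chi=\chi_\lambda$ be a standard mollifier on $\R^n$, supported in the ball of radius $\lambda$. We claim that
\begin{equation}\label{limsup}
\limsup_{r\to0}\int(E_r\wedge k)(\zeta)\,\chi(\zeta-\Sigma p)\dd\zeta\le\tfrac12\Sigma p\cdot p+C_0\lambda,
\end{equation}
with $C_0$ independent of $k$ and $\lambda$. For $s\in[\lambda,1]$, set
\[
\bar f_s=f_0(x)+\frac{c(x,\cdot)}s,\qquad W_s=(\bar f_s-f_s)\wedge kr^2\ge0,\qquad\zeta_s=\int_0^s\Gamma_{s'}(T_{s'}x)\,p\dd s',
\]
and
\[
\mathcal I(s)=r^{-n-2}\int_ZW_s(T_sx')\,\chi\Big(\frac{\xi(x')-\xi(x)}r-\zeta_s\Big)\dd\mu^-(x').
\]
We have $\varrho(\xi(x)+r\,\cdot)\to\varrho_0\coloneqq\varrho(\xi(x))$ in $L^1_{\mathrm{loc}}$. By \eqref{ends}, $\mathcal I(1)/\varrho_0$ therefore differs from the integral in \eqref{limsup} by $o(1)$.

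We first bound $\mathcal I(\lambda)$. By \eqref{sub},
\[
0\le\bar f_\lambda-f_\lambda\le\frac{c(x,\cdot)}\lambda+\frac{c(\cdot,Tx)}{1-\lambda}-c(x,Tx),
\]
and the right-hand side vanishes at $T_\lambda x$. Since $|\zeta_\lambda|\le C\lambda$, only points with $T_\lambda x'\in B_{C\lambda r}(T_\lambda x)$ contribute to $\mathcal I(\lambda)$. By \eqref{mean} and \eqref{lap}, the mean of $W_\lambda$ on this ball is at most $C\lambda r^2$. The ball has measure at most $C(\lambda r)^n$, and $\chi\le C\lambda^{-n}$. Thus
\begin{equation}\label{initial}
\mathcal I(\lambda)\le C\lambda\qquad\text{for small }r,
\end{equation}
with $C$ independent of $k$ and $\lambda$. In the rest of this step, constants may depend on $k$ and $\lambda$.

For a large fixed $R$, let $B^s=B_{2Rr}(T_sx)$. Define $a_s$ as the product of $\chi((\xi_s-\xi(x))/r-\zeta_s)$ with a $C/r$-Lipschitz cutoff, supported in $B^s$ and equal to $1$ on $B_{Rr}(T_sx)$. If $R$ is large enough, the cutoff has no effect on $T_s(Z)$. We have $0\le a_s\le C$ and $|\nabla a_s|\le C/r$.

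Lemma~\ref{lem:chain} and $\HJ[\bar f]\le0$ give
\[
\frac{\mathrm d}{\mathrm ds}W_s(T_sx')\le-\frac12|\nabla W_s|^2(T_sx')\qquad\text{a.e.}
\]
Also, $r\langle\nabla a_s,\nabla h_s\rangle=\nabla\chi\cdot\Gamma_sp$ a.e.\ on $T_s(Z)$, while $\dot\zeta_s=\Gamma_s(T_sx)p$. Hence
\[
\mathcal I'(s)\le r^{-n-2}\int\Big(-\frac{a_s}2|\nabla W_s|^2-rW_s\langle\nabla a_s,\nabla h_s\rangle\Big)\rho_s\dd\mm+C\fint_{B^s}|\Gamma_s-\Gamma_s(T_sx)|\dd\mm .
\]
Put $\varphi_s=a_sW_s/r$. The Leibniz rule and the inequality
\[
r\langle\nabla W_s,\nabla h_s\rangle-\tfrac12|\nabla W_s|^2\le\tfrac12r^2\,\Gamma_sp\cdot p
\]
yield
\begin{equation}\label{Iprime}
\mathcal I'(s)\le\frac1{2r^n}\int a_s\,(\Gamma_sp\cdot p)\,\rho_s\dd\mm+C\fint_{B^s}|\Gamma_s-\Gamma_s(T_sx)|\dd\mm+|\mathcal R(s)|,
\end{equation}
where $\mathcal R(s)=r^{-n}\int\langle\nabla\varphi_s,\nabla h_s\rangle\rho_s\dd\mm$. The first two terms are bounded. For a.e.\ $s$ they converge to $\frac12\varrho_0\,\Gamma_s(T_sx)p\cdot p$ and to $0$, respectively.

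It remains to show that $\int_\lambda^1|\mathcal R|\dd s\to0$. The curve $s\mapsto T_sx$ has zero excess on $[0,1+\delta]$ for both $f$ and $\bar f$. Apply \eqref{cloud} to each of them, with $t=r^2$ and test function $\bar f_s-f_s$, and subtract. This gives
\[
\int_\lambda^1P_{r^2}\big(|\nabla(\bar f_s-f_s)|^2\big)(T_sx)\dd s\le Cr^2 .
\]
By \eqref{mean}, it follows that
\begin{equation}\label{energy}
\int_\lambda^1\fint_{B^s}|\nabla\varphi_s|^2\dd\mm\dd s\le C .
\end{equation}
With $\bar\rho_s=\rho_s(T_sx)$, write
\[
\rho_s\nabla h_s=(\rho_s-\bar\rho_s)\nabla h_s+\bar\rho_s\nabla(h_s-P_{1/j}h_s)+\bar\rho_s\nabla P_{1/j}h_s .
\]
For fixed $j$, the function $\Delta P_{1/j}h_s=P_{1/2j}\Delta P_{1/2j}h_s$ is bounded uniformly in $s$. Since $|\varphi_s|\le Cr$, integration by parts shows that the third term contributes $O(r)$ to $\mathcal R(s)$. For the other two we use the Cauchy--Schwarz inequality, \eqref{energy} and the Lebesgue point conditions. We obtain
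\[
\limsup_{r\to0}\int_\lambda^1|\mathcal R(s)|\dd s\le C\Big(\int_0^1\omega^j_s(T_sx)\dd s\Big)^{1/2},
\]
with $C$ independent of $j$. The right-hand side can be made arbitrarily small because $x$ is good. Integrating \eqref{Iprime} and using \eqref{initial} proves \eqref{limsup}.

\medskip
\textbf{Step 4: conclusion.}
Let $\mathsf Q(\zeta)=\sup_p\{p\cdot\zeta-\frac12\Sigma p\cdot p\}$. By \eqref{liminf}, $\liminf E_r\ge\mathsf Q$ everywhere. If $\Sigma$ were singular, $\mathsf Q$ would be infinite a.e., and \eqref{limsup} with $p=0$ would give $k\le C_0\lambda$ for all $k$. So $\Sigma$ is invertible, and $\mathsf Q(\zeta)=\frac12\Sigma^{-1}\zeta\cdot\zeta$.

Let $e$ be a weak-$*$ limit point of $E_r\wedge k$ in $L^\infty$. Fatou's lemma gives $e\ge\mathsf Q\wedge k$. At a Lebesgue point $\zeta$ of $e$, use \eqref{limsup} with $p=\Sigma^{-1}\zeta$ and let $\lambda\to0$. This gives $e(\zeta)\le\mathsf Q(\zeta)$, so $e=\mathsf Q\wedge k$. Thus $E_r\wedge k-\mathsf Q\wedge k$ tends weakly to $0$, and its negative part tends to $0$ pointwise and boundedly. It therefore tends to $0$ in $L^1_{\mathrm{loc}}$, for every $k$.
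\end{proof}

\subsection{Proof of the expansion}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The left-hand side of \eqref{cross} equals $E(x,Tx')+E(x',Tx)$. So Proposition~\ref{prop:second} gives \eqref{cross} with $\sg_x(\zeta)=\Sigma(x)^{-1}\zeta\cdot\zeta$. Formula \eqref{cross} determines $\sg$, which is therefore independent of the choices made. Set
\[
\kappa(x)\coloneqq(2\pi)^{n/2}\varrho(\xi(x))\sqrt{\det\Sigma(x)}=(2\pi)^{n/2}\frac{\mathrm d\mu^-}{\mathrm d\vol_\sg}(x).
\]
We must show that $\log\kappa\in L^1(\mu^-)$ and that $w_\eps+n\log r\to-\int\log\kappa\dd\mu^-$.

Subdivide the pieces so that $\Sigma$ is continuous and positive definite on each. The conclusion of Proposition~\ref{prop:second} persists at their density points. Let $Y$ be a finite union of pieces. By \eqref{detach},
\begin{equation}\label{detachY}
E(x,Tx')\ge\sd(x,x')^2/C\qquad\text{for }x,x'\in Y .
\end{equation}
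In the integrals below, this makes the contribution of pairs in different pieces exponentially small. Within a piece it provides a Gaussian dominating function.

\medskip
\textbf{Step 1: lower bound.}
We have $\mm|_{T(Y)}=T_\#\big((\rho^+\circ T)^{-1}\mu^-|_Y\big)$. By Proposition~\ref{prop:second} and \eqref{detachY},
\[
r^{-n}\int_{T(Y)}e^{-E(x,y)/\eps}\dd\mm(y)\longrightarrow\frac{\kappa(x)}{\rho^+(Tx)}\qquad\text{for a.e.\ }x\in Y.
\]
By Proposition~\ref{prop:section} and \eqref{Hn}, the same expression with $X$ in place of $T(Y)$ is at most $\Psi\coloneqq C\Lambda^Ce^\Theta\ge1$, for all $r\le1$. By \eqref{logLambda} and Lemma~\ref{lem:H}, $\log\Psi\in L^1(\mu^-)$. In particular $\kappa\le(\rho^+\circ T)\Psi$ a.e., so $\log^+\kappa$ is integrable.

Use \eqref{dual} with $b=1$ on $T(Y)$ and $b=\eta\in(0,1)$ elsewhere. Fatou's lemma gives
\begin{multline*}
\liminf_{\eps\to0}(w_\eps+n\log r)\ge-\Ent(\mu^+|\mm)+\mu^-(X\setminus Y)\log\eta\\
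-\int_Y\log\Big(\frac\kappa{\rho^+\circ T}+\eta\Psi\Big)\dd\mu^--\int_{X\setminus Y}\log\Psi\dd\mu^- .
\end{multline*}
Let $Y$ increase to a set of full measure, and then let $\eta\downarrow0$. Since $\int\log(\rho^+\circ T)\dd\mu^-=\Ent(\mu^+|\mm)$, the right-hand side tends to $-\int\log\kappa\dd\mu^-$. The left-hand side is finite by part (i) and \eqref{Hn}, so $\log\kappa$ is integrable.

\medskip
\textbf{Step 2: upper bound.}
For $\eta>0$, consider the symmetric kernel on $Y\times Y$
\[
k_r(x,x')=\frac{\exp\big(-\max\{E(x,Tx'),E(x',Tx)\}/\eps\big)}{(1+\eta)\,r^n\sqrt{\kappa(x)\kappa(x')}} .
\]
By Proposition~\ref{prop:second} and \eqref{detachY}, the integrals $\int_Yk_r(x,\cdot)\dd\mu^-$ are uniformly bounded and converge to $1/(1+\eta)$ for a.e.\ $x\in Y$. Let $Y_r$ be the set of $x\in Y$ for which this integral is at most $1$. Then $\mu^-(Y\setminus Y_r)\to0$. Define
\[
\pi_r=k_r\mathbf 1_{Y_r\times Y_r}\,\mu^-\otimes\mu^- .
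\]
Both marginals of $\pi_r$ equal $\vartheta_r\mu^-$, where $0\le\vartheta_r\le1$ and $\vartheta_r\to\mathbf 1_Y/(1+\eta)$ in $L^1(\mu^-)$. From the definition of $k_r$,
\begin{equation}\label{mainpart}
\cF_\eps(\pi_r)\le-\int(n\log r+\log\kappa)\,\vartheta_r\dd\mu^- .
\end{equation}

The remaining measure $\mu_r'=(1-\vartheta_r)\mu^-$ has mass $\beta_r\to\beta\coloneqq1-\mu^-(Y)/(1+\eta)>0$. Apply Proposition~\ref{prop:upper} to $\mu_r'/\beta_r$ and multiply the resulting coupling by $\beta_r$. This gives a measure $\pi_r'$ with both marginals equal to $\mu_r'$. Using $\mu_r'\le\mu^-$, Lemma~\ref{lem:H} and \eqref{Hn}, we find
\begin{equation}\label{rest}
\cF_\eps(\pi_r')\le-n\beta_r\log r+C\Big(\beta_r+\beta_r\log\frac1{\beta_r}+\int\log^+\rho^-\dd\mu_r'\Big),
\end{equation}
where $C$ is independent of $Y$ and $\eta$.

Now $\pi_r+\pi_r'\in\Pi(\mu^-,\mu^-)$. By Lemma~\ref{lem:compare} and convexity of the entropy,
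\[
w_\eps\le\cF_\eps(\pi_r+\pi_r')\le\cF_\eps(\pi_r)+\cF_\eps(\pi_r')-\beta_r\log\beta_r-(1-\beta_r)\log(1-\beta_r).
\]
Insert \eqref{mainpart} and \eqref{rest}, and let $r\to0$. Then let $Y$ increase to a set of full measure and $\eta\to0$, so that $\beta\to0$. We obtain
\[
\limsup_{\eps\to0}(w_\eps+n\log r)\le-\int\log\kappa\dd\mu^- .\qedhere
\]
\end{proof}

\begin{remark}
On a smooth closed manifold, $\sg=-\nabla^2_{xy}c\circ\mathrm dT$ almost everywhere. The Jacobian equation of \cite{CMS} then gives
\[
-\Ent(\mu^-|\vol_\sg)=-\frac{\Ent(\mu^-|\vol)+\Ent(\mu^+|\vol)}2+\frac12\int\log|\det\nabla^2_{xy}c(x,Tx)|\dd\mu^-(x).
\]
In flat space the last term vanishes, and we recover the known Euclidean constant.
\end{remark}

\subsection{Behaviour of the optimal plans}

Let $\gamma_\eps$ be the minimizer in \eqref{eot}. We regard $\xi$ as a map defined $\mu^-$-a.e., using the chart of each piece. The separation of cost and entropy in the next statement follows the approach of \cite{MS}.

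\begin{corollary}\label{cor:plans}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[(i)]
\item For $\eps\in(0,1/2]$ and some $C=C(K,N,D)$,
\[
\int c\dd\gamma_\eps-v_0\le C\cS\eps,\qquad\big|\Ent(\gamma_\eps|\mu^-\otimes\mu^+)-H(\sqrt\eps)\big|\le C\cS .
\]
\item $\int c\dd\gamma_\eps-v_0=\frac n2\eps+o(\eps)$.
\item Under $\gamma_\eps$, the law of $\big(x,(\xi(T^{-1}y)-\xi(x))/\sqrt\eps\big)$ converges in total variation to $\mu^-(\mathrm dx)\,\mathcal N(0,\Sigma(x))(\mathrm d\zeta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $e_\eps=\eps^{-1}\int E\dd\gamma_\eps$. Using $\gamma_\eps$ in \eqref{weps} with parameter $\eps/\lambda$ gives
\[
w_{\eps/\lambda}-w_\eps\le(\lambda-1)e_\eps\qquad\text{for all }\lambda>0 .
\]
With $\lambda=1/2$, \eqref{uniform} and (P1) give $e_\eps\le C\cS$, and (i) follows. By \eqref{expansion}, the left-hand side tends to $\frac n2\log\lambda$ as $\eps\to0$. Letting $\lambda\to1$ from both sides proves (ii).

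For (iii), recall that $\gamma_\eps=e^{(\phi_\eps\oplus\psi_\eps-c)/\eps}\mu^-\otimes\mu^+$ with continuous Schr\"odinger potentials \cite[Section~2]{CPT}. Hence, for every coupling $\gamma$, the functional in \eqref{weps} equals $w_\eps+\Ent(\gamma|\gamma_\eps)$. Take $\gamma=(\id\times T)_\#(\pi_r+\pi_r')$. By the preceding proof, $\limsup_{\eps\to0}\Ent(\gamma|\gamma_\eps)$ and $\beta$ are arbitrarily small for suitable $Y$ and $\eta$.

By Proposition~\ref{prop:second} and \eqref{detachY}, the image of $\pi_r$ under $(x,x')\mapsto(x,(\xi(x')-\xi(x))/r)$ converges in total variation to
\[
(1+\eta)^{-1}\mathbf 1_Y(x)\,\mu^-(\mathrm dx)\,\mathcal N(0,\Sigma(x))(\mathrm d\zeta).
\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{thebibliography}{CDPS17}
\small
\bibitem[ADPZ11]{ADPZ} S. Adams, N. Dirr, M. Peletier, J. Zimmer. From a large-deviations principle to the Wasserstein gradient flow: a new micro-macro passage. \emph{Comm. Math. Phys.} 307 (2011).
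\bibitem[AGS08]{AGSbook} L. Ambrosio, N. Gigli, G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
\bibitem[AGS14]{AGS} L. Ambrosio, N. Gigli, G. Savar\'e. Metric measure spaces with Riemannian Ricci curvature bounded from below. \emph{Duke Math. J.} 163 (2014).
\bibitem[BS20]{BS} E. Bru\`e, D. Semola. Constancy of the dimension for RCD$(K,N)$ spaces via regularity of Lagrangian flows. \emph{Comm. Pure Appl. Math.} 73 (2020).
\bibitem[Cab97]{Cab} X. Cabr\'e. Nondivergent elliptic equations on manifolds with nonnegative curvature. \emph{Comm. Pure Appl. Math.} 50 (1997).
\bibitem[CDPS17]{CDPS} G. Carlier, V. Duval, G. Peyr\'e, B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM J. Math. Anal.} 49 (2017).
\bibitem[CGN26]{CGN} C. Cardoso-Perell\'o, A. Gonz\'alez-Sanz, M. Nutz. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191.
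\bibitem[Che99]{Che} J. Cheeger. Differentiability of Lipschitz functions on metric measure spaces. \emph{Geom. Funct. Anal.} 9 (1999).
\bibitem[CM17]{CM} F. Cavalletti, A. Mondino. Optimal maps in essentially non-branching spaces. \emph{Commun. Contemp. Math.} 19 (2017).
\bibitem[CMS01]{CMS} D. Cordero-Erausquin, R. McCann, M. Schmuckenschl\"ager. A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb. \emph{Invent. Math.} 146 (2001).
\bibitem[CN12]{CN} T. Colding, A. Naber. Sharp H\"older continuity of tangent cones for spaces with a lower Ricci curvature bound and applications. \emph{Ann. of Math.} 176 (2012).
\bibitem[CPT23]{CPT} G. Carlier, P. Pegon, L. Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations} 62 (2023). arXiv:2206.03347.
\bibitem[CT21]{CT} G. Conforti, L. Tamanini. A formula for the time derivative of the entropic cost and applications. \emph{J. Funct. Anal.} 280 (2021).
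\bibitem[Den20]{Deng} Q. Deng. H\"older continuity of tangent cones in RCD$(K,N)$ spaces and applications to non-branching. arXiv:2009.07956.
\bibitem[EMR15]{EMR} M. Erbar, J. Maas, M. Renger. From large deviations to Wasserstein gradient flows in multiple dimensions. \emph{Electron. Commun. Probab.} 20 (2015).
\bibitem[EN24]{EN} S. Eckstein, M. Nutz. Convergence rates for regularized optimal transport via quantization. \emph{Math. Oper. Res.} 49 (2024).
\bibitem[Gig15]{Gig} N. Gigli. On the differential structure of metric measure spaces and applications. \emph{Mem. Amer. Math. Soc.} 236 (2015).
\bibitem[GP21]{GP} N. Gigli, E. Pasqualetto. Behaviour of the reference measure on RCD spaces under charts. \emph{Comm. Anal. Geom.} 29 (2021).
\bibitem[GRS16]{GRS} N. Gigli, T. Rajala, K.-T. Sturm. Optimal maps and exponentiation on finite-dimensional spaces with Ricci curvature bounded from below. \emph{J. Geom. Anal.} 26 (2016).
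\bibitem[GT21]{GT} N. Gigli, L. Tamanini. Second order differentiation formula on RCD$^*(K,N)$ spaces. \emph{J. Eur. Math. Soc.} 23 (2021).
\bibitem[HZ26]{HZ} B.-X. Han, Z.-N. Zhu. Stability of optimal transport on metric measure spaces. arXiv:2602.19175.
\bibitem[JLZ16]{JLZ} R. Jiang, H. Li, H. Zhang. Heat kernel bounds on metric measure spaces and some applications. \emph{Potential Anal.} 44 (2016).
\bibitem[KM10]{KM} Y.-H. Kim, R. McCann. Continuity, curvature, and the general covariance of optimal transportation. \emph{J. Eur. Math. Soc.} 12 (2010).
\bibitem[KM18]{KeM} M. Kell, A. Mondino. On the volume measure of non-smooth spaces with Ricci curvature bounded below. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 18 (2018).
\bibitem[LV23]{LV} F. L\'eger, F.-X. Vialard. A geometric Laplace method. \emph{Pure Appl. Anal.} 5 (2023).
\bibitem[MN19]{MN} A. Mondino, A. Naber. Structure theory of metric measure spaces with lower Ricci curvature bounds. \emph{J. Eur. Math. Soc.} 21 (2019).
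\bibitem[MPW12]{MPW} R. McCann, B. Pass, M. Warren. Rectifiability of optimal transportation plans. \emph{Canad. J. Math.} 64 (2012).
\bibitem[MS25]{MS} H. Malamut, M. Sylvestre. Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. \emph{SIAM J. Math. Anal.} 57 (2025).
\bibitem[MTV20]{MTV} L. Monsaingeon, L. Tamanini, D. Vorotnikov. The dynamical Schr\"odinger problem in abstract metric spaces. arXiv:2012.12005.
\bibitem[NPPT26]{NPPT} L. Nenna, B. Pass, P. Pegon, L. Tocquec. First-order $\Gamma$-expansion for entropic optimal transport with non-degenerate costs. arXiv:2610.10257.
\bibitem[NZ26]{NZ} M. Nutz, C. Zhong. Entropic regularization of Monge's problem. arXiv:2604.21578.
\bibitem[Pal24]{Pal} S. Pal. On the difference between entropic cost and the optimal transport cost. \emph{Ann. Appl. Probab.} 34 (2024).
\bibitem[Stu06]{Stu} K.-T. Sturm. On the geometry of metric measure spaces II. \emph{Acta Math.} 196 (2006).
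\bibitem[Vil09]{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\end{document}
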